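# A Hamiltonian-Independent Convergence Threshold for Over-parameterized Variational Quantum Eigensolvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** You, Chakrabarti and Wu showed that gradient flow trains a random variational quantum eigensolver (VQE) once the number of parameters exceeds a polynomial in the dimension $d$ and in the spectral ratio $\kappa$ of the Hamiltonian. For a Pauli generator their threshold is $\kappa^4d^7$, up to logarithms. We remove the Hamiltonian from the threshold altogether, keeping the ansatz, the algorithm and the learning rate. With high probability, one random circuit with $d\,\mathrm{polylog}(d)$ parameters trains every Hamiltonian from most initial states, at essentially the rate of imaginary-time evolution. With $\tilde O(d/\gamma)$ parameters, it trains every Hamiltonian from every initial state of ground-space fidelity at least $\gamma$. We prove a matching lower bound on the fidelity that such a guarantee requires. The main tool is a perturbation bound for $e^{-tM}$, in a variation norm, whose constant does not depend on the spectrum of $M$.

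## 1 Introduction

The variational quantum eigensolver [2] is a standard proposal for finding ground states on near-term quantum hardware. A parameterized circuit prepares a state $\Psi(\theta)\in\mathbb C^d$, and a classical gradient method lowers its energy with respect to a Hamiltonian $M$. The energy is not convex in $\theta$, so training can fail. As with neural networks, it is observed to succeed when the number $p$ of parameters is large.

You, Chakrabarti and Wu [1] gave a convergence theorem for this regime. Their ansatz alternates fixed Haar-random layers with trainable rotations $e^{-i\theta_lH}$. Normalize $\|H\|_{\rm op}=1$ and put $Z=\operatorname{tr}(H^2)/(d^2-1)$, so that $Z\approx1/d$ for a Pauli generator. Let $\Delta$ be the spectral gap of $M$, and let $\kappa=(\lambda_d-\lambda_1)/\Delta$. Theorem 3.6 of [1] states that about $\kappa^4d^4/Z^3$ parameters suffice to reach infidelity $\varepsilon$ in time $O(\Delta^{-1}\log d\,\log(1/\varepsilon))$.

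A small gap slows training even with infinitely many parameters. It is less clear that it should call for a larger circuit. The question matters because $\kappa$ is rarely known in advance and diverges at level crossings. We show that one circuit size serves all Hamiltonians.

### 1.1 Contributions

1. *A sufficient threshold that does not involve $M$.* It is enough to take $p\ge Z^{-1}\mathrm{polylog}(d)$. There is no dependence on $\kappa$, not even through a logarithm, and none on the target accuracy. The ground space may be degenerate (Theorem 3.7).
2. *One circuit for all Hamiltonians.* A single event of high probability covers every $M$, including those chosen after seeing the circuit. Every initial state of fidelity at least $\mathrm{polylog}(p)/(pZ)$ then converges.
3. *Tightness.* When $H^2=I$, both bounds are optimal up to logarithmic factors (Section 4).

### 1.2 Convergence of over-parameterized VQE

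**Theorem 1.1 (Informal).** *Let $p\ge Z^{-1}\mathrm{polylog}(d)$. With high probability over the layers, the following holds for every $M$. From 99% of the initial states, gradient flow reaches infidelity $\varepsilon$ in time $O(\Delta^{-1}\log(d/\varepsilon))$, and its energy error at time $t$ is $O(\log d)/t$. The same conclusions, with $1/\gamma$ in place of $d$, hold from every initial state of fidelity $\gamma\ge\mathrm{polylog}(p)/(pZ)$.*

**Overview of techniques.** As in [1], we compare the flow with its infinite-parameter limit through the parameterized projection operator $Y$. The comparison differs in four ways.

- **Asymptotic dynamics.** We follow an unnormalized state $x$, for which the limiting equation is $\dot x=-Mx$. Its ground-space component is conserved, so we only have to bound the drift of that component.
- **Concentration.** We test $Y$ only on product vectors. In this norm it concentrates with about $1/Z$ layers, and a deterministic argument extends the bound to a ball of parameters.
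- **Variation in place of length.** Lazy-training proofs usually integrate an error bound along the trajectory. This is too costly here: even for quadratic losses the path length can be of order $\min(\sqrt d,\sqrt{\log\kappa})$ [5]. However, different time scales move the state in orthogonal directions. We use this to bound the $q$-variation of the trajectory for $q$ slightly below $2$, and we accumulate errors by Young integration.
- **Random initialization.** The drift can exceed the typical initial overlap $d^{-1/2}$. We show that it has a small Lipschitz constant as a function of the initial state, so it rarely cancels that overlap.

**Relation to barren plateaus.** We assume exact gradients, and $d$ is exponential in the number of qubits. Our results therefore do not remove the measurement cost caused by small gradients [6].

### 1.3 Lower bounds

Let $H^2=I$. A dimension count shows that $2d-2$ parameters are necessary. We also construct, for a typical circuit above our threshold, a Hamiltonian with $\kappa=2$ on which training fails from initial fidelity $\tilde\Omega(d/p)$. So there are two scales. About $d$ parameters suffice for each Hamiltonian from a random start. About $d^2$ are needed to handle at once all Hamiltonians whose ground state has fidelity at least $1/d$ with the start.

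### 1.4 Future work

Our power of the logarithm is large, and we have not tried to reduce it. We do not know whether $O(d)$ parameters give the same convergence time, or whether the factor $1/Z$ is needed for low-rank generators. Finite step sizes and gradient noise are not treated.

### 1.5 Related work

The closest work is [1], which supplies the model, the operator $Y$ and the limiting dynamics. Senge [7, entry 10.30.68] lists an improved threshold for this ansatz with the status of a claim, and notes the dimension count. We have not seen that bound or its proof, and make no detailed comparison. For $H^2=I$, the dimension count shows that no threshold can be smaller than ours by more than a polylogarithmic factor.

Larocca et al. [8] study over-parameterization through the rank of the Fisher information, and Anschuetz [9] through the distribution of critical points. Wiedmann et al. [10] give an asymptotic convergence criterion based on local surjectivity. Qin [11] proves local rates for optimization directly over unitary matrices. The classical background is the theory of lazy training [3, 4].

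Several of our tools are borrowed. The linearization of the Rayleigh-quotient flow is classical [12]. Lemma 3.2 is a restricted isometry property of the kind used in low-rank recovery [13]. The dyadic splitting in Lemma 3.3 is the usual treatment of triangular truncation [14]. We use Young's integral [15, 16] and Chanturiya's modulus of variation [17], whose interpolation theory is studied in [18]. The decomposition into step functions in Lemma 3.4 follows the theory of $U^p$ and $V^p$ spaces [19].

## 2 Preliminaries

### 2.1 Variational quantum eigensolvers

Let $d\ge2$, and let $H$ be traceless and Hermitian with $\|H\|_{\rm op}=1$. Then $d^{-2}\le Z\le 4/(3d)$. Inner products are conjugate-linear in the first argument.

**Definition 2.1 (Partially-trainable ansatz [1]).** Let $U_0,\dots,U_p$ be independent Haar-random elements of $SU(d)$, and let $\Phi$ be a unit vector. Set
$$\Psi(\theta)=U_pe^{-i\theta_pH}\cdots U_1e^{-i\theta_1H}U_0\Phi,\qquad L(\theta)=\langle\Psi(\theta),M\Psi(\theta)\rangle .$$
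Training is the flow $\dot\theta=-\eta\nabla L$ from a fixed $\theta(0)$, with $\eta=1/(pZ)$.

With this learning rate, rescaling $H$ does not change the output trajectory, so normalizing $H$ loses nothing. We assume that $M$ is Hermitian and not a multiple of $I$. Its least eigenvalue is $\lambda_1$, the projection onto its ground space is $\Pi$, and $\Delta$ is the distance from $\lambda_1$ to the next distinct eigenvalue.

Write $\theta=\theta(0)+\sqrt\eta\,\vartheta$ and $T_l=U_pe^{-i\theta_p(0)H}\cdots U_le^{-i\theta_l(0)H}$. Put $H_l=T_lHT_l^\dagger$ and $G_l=\sqrt\eta\,H_l$. Then
$$\Psi=e^{-i\vartheta_pG_p}\cdots e^{-i\vartheta_1G_1}\Psi_0,\qquad \dot\vartheta=-\nabla_\vartheta L,\qquad \vartheta(0)=0 .$$
By invariance of Haar measure, the $T_l$ are independent and Haar distributed. The initial output $\Psi_0=T_1U_0\Phi$ is uniform on the sphere and independent of them.

**Conventions.** The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le C(\log p)^Cb$. Throughout the paper we assume that $p\ge3$ and
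$$\delta:=C_0(\log p)^{C_0}\sqrt\eta\le\tfrac12,\tag{2.1}$$
where $C_0$ is a large absolute constant. No implied constant depends on $C_0$. We may therefore assume that each quantity shown to be $\lesssim\sqrt\eta$ is at most $\delta$, and that each quantity shown to be $\lesssim\eta^{1/4}$ is below any given absolute constant. We also have $p\ge4d$.

Since $\log p\le\log(pZ)+2\log d$, condition (2.1) holds for all $p\ge C_1Z^{-1}\log^{C_1}(2d)$, with $C_1$ absolute.

### 2.2 Paths of finite variation

Put $\tau=1/(4\log p)$ and $q=2/(1+\tau)$. For a path $f$ from a compact interval to a normed space, define
$$\operatorname{var}_r(f)=\sup\Big(\sum_{i=1}^n\|f(t_i)-f(s_i)\|^r\Big)^{1/r},\qquad [f]=\sup\ n^{-1/2+\tau}\sum_{i=1}^n\|f(t_i)-f(s_i)\| .$$
The suprema run over all $n$ and all families of $n$ non-overlapping subintervals $[s_i,t_i]$. We write $\operatorname{var}=\operatorname{var}_q$ and $\|f\|_*=\sup\|f\|+\operatorname{var}(f)$.

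The seminorms $\operatorname{var}$ and $[\,\cdot\,]$ are subadditive over adjacent intervals, and $\operatorname{var}^q$ is superadditive. For $C^1$ paths both seminorms are finite and continuous in the endpoints. A Lipschitz map increases them by at most its Lipschitz constant. Products satisfy $\|gh\|_*\le\|g\|_*\|h\|_*$.

**Lemma 2.2 (Young calculus).** *Consider $C^1$ paths in finite-dimensional normed spaces. Let $g$ be operator-valued, and let $\int g\,df$ denote the indefinite integral.*

1. $\operatorname{var}(f)\lesssim[f]$.
2. $\operatorname{var}(\int g\,df)\lesssim\|g\|_*\operatorname{var}(f)$ *and* $[\int g\,df]\lesssim\|g\|_*[f]$.
3. *Suppose $\dot z=F(z)\dot f$. If $\operatorname{var}(f)\lesssim1$, and the supremum and Lipschitz constant of $F$ on the range of $z$ are $\lesssim1$, then $\operatorname{var}(z)\lesssim1$.*

The proof is in Appendix B.

## 3 A Hamiltonian-independent convergence theory

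Shifting $M$ by a multiple of $I$ does not change the flow, so in the lemmas and proofs we take $\lambda_1=0$.

**Notation and definitions.**

- For an operator $Y$ on $\mathbb C^d\otimes\mathbb C^d$, write $Y(X)=\operatorname{tr}_1(Y(X\otimes I))$ and
$$\|Y\|_\otimes=\sup_{\|X\|_{\rm tr}\le1}\|Y(X)\|_{\rm op}=\sup_{\|v_i\|=1}|\langle v_1\otimes v_2,Y\,v_3\otimes v_4\rangle| .$$
- Let $Y^\star=\mathrm{SWAP}-I/d$. It commutes with every $V\otimes V$, and $Y^\star(X)=X$ for traceless $X$. As in [1], $\mathbb E\,H_l^{\otimes2}=ZY^\star$.
- Split $\{1,\dots,p\}$ into consecutive blocks $I_1,\dots,I_B$ of size at most $m=\lceil1/Z\rceil$, with $B\le2/\eta$. The restriction of $\vartheta$ to $I_b$ is $\vartheta^b$.
- Let $W_b(\vartheta)$ be the ordered product of the gates $e^{-i\vartheta_lG_l}$ with $l\in I_b$. For $0\le b\le B$, let $V_b=W_B\cdots W_{b+1}$.
- Let $G_l(\vartheta)$ be $G_l$ conjugated by the product of all later gates. Define $S(\vartheta)X=(\operatorname{tr}(G_l(\vartheta)X))_{l\le p}$, as a map from the trace norm to the Euclidean norm.
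- Let $\alpha_b$ be the fraction of indices lying after block $b$, and let
$$\mathcal E_b(\vartheta)=\sum_{l\in I_{b+1}\cup\dots\cup I_B}G_l(\vartheta)^{\otimes2}-\alpha_bY^\star .$$
 Thus $\mathcal E_0$ is the deviation $Y-Y^\star$ of [1]. We measure $\mathcal E_b$ in $\|\cdot\|_\otimes$ and $V_b$ in operator norm. Families of operators indexed by $b$ carry the maximum norm.
- Fix a smooth nondecreasing $\chi$ with $\chi(r)\ge r$, with $\chi=\frac12$ near $0$, and with $\chi(r)=r$ for $r\ge1$. Put $\nu(x)=\chi(p\|x\|)/p$. This equals $\|x\|$ when $\|x\|\ge1/p$.
- Define the real-linear maps
$$\Gamma(x)w=\frac{i(wx^\dagger-xw^\dagger)}{\nu(x)^2},\qquad E(\vartheta,x)w=i\,\mathcal E_0(\vartheta)\big(\Gamma(x)w\big)\,x .$$
 The values of $\Gamma(x)$ are Hermitian and are measured in trace norm.

**Main elements of the theory.**

**(1) The flow is a perturbed linear equation.** Consider the system
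$$\dot x=-Mx+\dot f,\quad \dot y=Mx,\quad \dot f=E(\vartheta,x)\dot y,\quad \dot J=\Gamma(x)\dot y,\quad \dot\vartheta=-S(\vartheta)\dot J,\tag{3.1}$$
where $x(0)=x_0$ and the other variables start at $0$.

**Lemma 3.1 (Dynamics).** *The solution of (3.1) exists for all $t\ge0$, is smooth in $(t,x_0)$, and satisfies*
$$\tfrac{d}{dt}\|x\|^2=-2\langle x,Mx\rangle,\qquad \dot V_b=i\big(\alpha_b\dot J+\mathcal E_b(\dot J)\big)V_b .\tag{3.2}$$
*If $\|x(t)\|>1/p$ for all $t$, then $\vartheta$ is the gradient flow with $\Psi_0=x_0/\|x_0\|$, and*
$$x(t)=\|x_0\|\,e^{-\int_0^tL}\,\Psi(t).\tag{3.3}$$

**(2) The perturbation is small on a ball of parameters.**

**Lemma 3.2 (Concentration at initialization).** *With probability at least $1-p^{-d}$ over $U_1,\dots,U_p$, the following bounds hold for every interval $\mathcal I\subseteq\{1,\dots,p\}$, every $b$ and every complex vector $c$:*
$$\Big\|\sum_{l\in \mathcal I}G_l^{\otimes2}-\frac{|\mathcal I|}{p}Y^\star\Big\|_\otimes\lesssim\sqrt\eta,\qquad \Big\|\sum_{l\in I_b}c_lG_l\Big\|_{\rm op}\lesssim\sqrt\eta\,\|c\| .$$

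Call this event $\mathcal G$. It involves neither $M$ nor $\Psi_0$, and it is the only property of the layers used in this section.

**Lemma 3.3 (Concentration on a ball).** *Assume $\mathcal G$, and let $1\le R\le\eta^{-1/4}$. For $\|\vartheta\|\le R$ and $j=0,1,2$,*
$$\|D^jV_b^{\pm1}\|\lesssim1,\qquad\|D^jS\|\lesssim1,\qquad\|D^j\mathcal E_b\|\lesssim R\sqrt\eta .$$
*Moreover, there are linear maps $\mathcal P(\vartheta)$ and $\mathcal Q(\vartheta)$, with $\|D^j\mathcal P\|\lesssim1$ and $\|D^j\mathcal Q\|\lesssim\eta$, such that*
$$DS[c]=\mathcal P\big[(V_b^{-1}DV_b[c])_b\big]+\mathcal Q[c].\tag{3.4}$$

**(3) The linear equation is stable, uniformly in $M$.**

**Lemma 3.4 (Perturbation lemma).** *Let $M$ be any positive semidefinite $d\times d$ matrix. Suppose $C^1$ paths satisfy $\dot x=-Mx+\dot f$ and $\dot y=Mx$ on $[t_0,t_1]$. Then*
$$[x]+[y]\lesssim\|x(t_0)\|+[f].$$

**(4) The accumulated error is small and depends weakly on the start.** Let $\|x_0\|\le1$. By (3.2), $\nu(x(t))$ is nonincreasing, with values in $[1/(2p),1]$. Every interval $[0,T]$ therefore splits into $O(\log p)$ *epochs* $[t_k,t_{k+1}]$ on which $\nu_k/2\le\nu(x(t))\le\nu_k$, where $\nu_k=\nu(x(t_k))$.

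**Lemma 3.5 (Slowly varying parameters).** *Assume $\mathcal G$. For all $M$, $T$ and $\|x_0\|\le1$, we have*
$$\|\vartheta\|_*+\operatorname{var}(J)\lesssim1,\qquad \|E(\vartheta,x)\|_*\lesssim\sqrt\eta\qquad\text{on }[0,T].$$
*On the $k$-th epoch, $[x]+[y]\lesssim\nu_k$.*

**Lemma 3.6 (Lipschitz drift).** *Assume $\mathcal G$. For all $M$ and $T$, the map $x_0\mapsto f(T)$ is $\delta$-Lipschitz on the unit ball and vanishes at $0$.*

**(5) Main result.** We say that the flow *converges with constant $K$* if
$$\int_0^\infty\big(L(t)-\lambda_1\big)dt\le\tfrac12\log K\qquad\text{and}\qquad 1-\|\Pi\Psi(t)\|^2\le2Ke^{-2(1-\delta)\Delta t}\quad\text{for all }t\ge0 .$$

**Theorem 3.7 (Hamiltonian-independent convergence).** *Assume (2.1), which holds for all $p\ge C_1Z^{-1}\log^{C_1}(2d)$. With probability at least $1-p^{-d}$ over $U_1,\dots,U_p$, the following statements hold for all Hamiltonians $M$ simultaneously.*

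*(a) For each $\beta\in[1/p,1]$, the flow converges with constant $4d/\beta$, with probability at least $1-\beta$ over $U_0$.*

*(b) For every initial output state with $\gamma:=\|\Pi\Psi_0\|^2\ge4\delta^2$, the flow converges with constant $4/\gamma$.*

Since $L$ is nonincreasing, convergence with constant $K$ gives the gap-free bound $L(t)-\lambda_1\le(\log K)/(2t)$. In case (a), infidelity $\varepsilon$ is reached by time
$$\frac{\log(8d/(\beta\varepsilon))}{2(1-\delta)\Delta}.$$
As $\delta\to0$, the decay rate tends to $2\Delta$, the rate of exact imaginary-time evolution.

Lemma 3.2 is a standard net argument and is proved in Appendix A. The other proofs follow.

### 3.1 The unnormalized dynamics

*Proof of Lemma 3.1.* The vector field is smooth. The matrix $\mathcal E_0(\dot J)$ is Hermitian, so $\operatorname{Re}\langle x,\dot f\rangle=0$. This gives the first identity in (3.2). Since $x$ stays bounded and $S$ is bounded on $\mathbb R^p$, solutions are global.

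Differentiating the product $V_b$ gives $\dot V_b=-i\sum_l\dot\vartheta_lG_l(\vartheta)V_b$, summed over the indices after block $b$. Substitute $\dot\vartheta_l=-\operatorname{tr}(G_l(\vartheta)\dot J)$. The matrix $\dot J=i[M,xx^\dagger]/\nu^2$ is traceless, so the second identity follows.

For the gradient flow, $\partial_l\Psi=-iG_l(\vartheta)\Psi$. Hence $\nabla_\vartheta L=SX$, where $X=i[M,\Psi\Psi^\dagger]$, and
$$\dot\Psi=i\big(X+\mathcal E_0(X)\big)\Psi=-(M-L)\Psi+i\mathcal E_0(X)\Psi .$$
So the right side of (3.3), together with the gradient flow $\vartheta$, solves (3.1) with $\nu(x)$ replaced by $\|x\|$. The two vector fields agree where $\|x\|>1/p$, and uniqueness gives the last claim. ∎

### 3.2 Concentration on a ball

*Proof of Lemma 3.3.* All the maps extend holomorphically to $\vartheta\in\mathbb C^p$, with conjugation meaning $X\mapsto VXV^{-1}$. We bound them on a complex neighborhood and then use Cauchy's estimates.

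*One block.* For $l\in I_b$, let $\hat G_l$ be $G_l$ conjugated only by the later gates of its own block. Let $\hat S_bX=(\operatorname{tr}\hat G_lX)_{l\in I_b}$. These depend only on $\vartheta^b$. By duality,
$$\|\hat S_b\|=\sup_{\|c\|\le1}\Big\|\sum_{l\in I_b} c_l\hat G_l\Big\|_{\rm op}.$$
On $\mathcal G$ we have $\|\hat S_b(0)\|\le s$ for all $b$, where $\sqrt\eta\le s\lesssim\sqrt\eta$. Also
$$\sum_{l\in I_b}c'_l\,D\hat G_l[c]=-i\sum_{k,l\in I_b,\ k>l}c_kc'_l\,[\hat G_k,\hat G_l].$$
Repeated bisection of $I_b$ splits $\{k>l\}$ into at most $\lceil\log_2m\rceil$ families of rectangles. Within one family, the sides of the rectangles are disjoint intervals. By Cauchy–Schwarz, each family contributes at most $2\|\hat S_b\|^2\|c\|\|c'\|$ in operator norm. Thus
$$\|D\hat S_b\|\le2\lceil\log_2m\rceil\,\|\hat S_b\|^2 .$$
Integrating along rays gives
$$\|\hat S_b\|\le2s,\qquad\|D\hat S_b\|\lesssim\eta\tag{3.5}$$
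whenever $\|\vartheta^b\|\le1/(4s\lceil\log_2m\rceil)$. By (2.1), this covers $\|\vartheta\|\le2R$.

*Products of blocks.* We have $DW_b[c]=-i(\sum_{l\in I_b} c_l\hat G_l)W_b$, and $W_b$ is unitary for real $\vartheta$. So $\|W_b^{\pm1}\|\le\exp(2s\|\operatorname{Im}\vartheta^b\|)$ when $\|\vartheta\|\le 2R$. Set $r=\sqrt\eta/(4s)$, so that $1\le 1/r\lesssim1$, and let
$$\Omega=\{\vartheta\in\mathbb C^p:\ \|\vartheta\|<2R,\ \|\operatorname{Im}\vartheta\|<r\}.$$
Every vector $c$ satisfies $\sum_b\|c^b\|\le\sqrt{2/\eta}\,\|c\|$. On $\Omega$ we therefore have $\|W_b^{\pm1}\|\le e$ and $\|V_b^{\pm1}\|\le e$. Integration along rays then gives $\|W_b^{\pm1}-I\|\lesssim\sqrt\eta\,\|\vartheta^b\|$.

The $b$-th block of the vector $SX$ is $\hat S_b(V_b^{-1}XV_b)$. Differentiating gives (3.4), with blocks
$$(\mathcal P[A]X)^b=\hat S_b\big([V_b^{-1}XV_b,A_b]\big),\qquad(\mathcal Q[c]X)^b=D\hat S_b[c^b]\,(V_b^{-1}XV_b).$$
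By (3.5), on $\Omega$ we have $\|S\|+\|\mathcal P\|\le Cs\sqrt B\lesssim1$ and $\|\mathcal Q\|\lesssim\eta$.

*The deviation.* Let $\mathcal A_k$ be conjugation by $V_k\otimes V_k$, and let $\hat{\mathcal E}_k=\sum_{l\in I_k}\hat G_l^{\otimes2}-\frac{|I_k|}pY^\star$. Since $\mathcal A_k$ fixes $Y^\star$,
$$\mathcal E_b=\sum_{k>b}\mathcal A_k\hat{\mathcal E}_k .$$
The bilinear form associated with $\sum_{l\in I_k}\hat G_l^{\otimes2}$ is $(\hat S_kX)^{T}(\hat S_kX')$. Hence (3.5) gives $\|\hat{\mathcal E}_k(\vartheta)-\hat{\mathcal E}_k(0)\|_\otimes\lesssim\eta^{3/2}\|\vartheta^k\|$. These errors add up to $\lesssim\eta R$.

Put $F_k=\sum_{b<j\le k}\hat{\mathcal E}_j(0)$. On $\mathcal G$ we have $\|F_k\|_\otimes\lesssim\sqrt\eta$. Summation by parts gives
$$\sum_{k>b}\mathcal A_k\hat{\mathcal E}_k(0)=F_B+\sum_{b<k<B}(\mathcal A_k-\mathcal A_{k+1})F_k .$$
Because $V_k=V_{k+1}W_{k+1}$, the map $\mathcal A_k-\mathcal A_{k+1}$ has norm $\lesssim\sqrt\eta\,\|\vartheta^{k+1}\|$ with respect to $\|\cdot\|_\otimes$. These norms add up to $\lesssim R$. So $\|\mathcal E_b\|_\otimes\lesssim R\sqrt\eta$ on $\Omega$.

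Finally, $\Omega$ contains the open complex ball of radius $r$ around each real $\vartheta$ with $\|\vartheta\|\le R$. Cauchy's estimates bound the first two derivatives at the cost of a factor $Cr^{-2}\lesssim1$. ∎

### 3.3 Stability of the linear equation

*Proof of Lemma 3.4.* Add a constant to $f$ so that $f(t_0)=x(t_0)$. Then $x=f-(y-y(t_0))$ and
$$y(t)-y(t_0)=\mathcal Tf(t):=\int_{t_0}^tMe^{-(t-s)M}f(s)\,ds .$$
Normalize so that $\|f(t_0)\|+[f]=1$, which implies $\sup\|f\|\le1$. It suffices to prove $[\mathcal Tf]\lesssim1$.

First let $h$ be a step function with successive values $v_1,\dots,v_N$, each of norm at most $a$. Extend it by zero outside $[t_0,t_1]$, and work in an eigenbasis of $M$. The $j$-th coordinate of $h$ has $1$-variation at most $2\sum_i|v_{ij}|$ and $2$-variation at most $2(\sum_i|v_{ij}|^2)^{1/2}$.

On this coordinate, $\mathcal T$ is either zero or convolution with the probability density $\lambda_je^{-\lambda_jt}\mathbf 1_{t>0}$. It therefore increases neither variation. Adding the $1$-variations and the squared $2$-variations over $j$ gives
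$$\operatorname{var}_1(\mathcal Th)\le2\sqrt d\,Na,\qquad\operatorname{var}_2(\mathcal Th)\le2\sqrt N\,a .\tag{3.6}$$

Now set $a_k=2^{-k(1/2+\tau)}$ for $k\ge0$. Let $f_k$ be the step function that starts at $f(t_0)$ and is reset to the current value of $f$ whenever its distance from $f$ reaches $a_k$. If there are $N$ resets, then $Na_k\le N^{1/2-\tau}$, so $N\le2^k$.

Put $h_0=f_0$ and $h_k=f_k-f_{k-1}$. Then $f=\sum_kh_k$ uniformly. Each $h_k$ has at most $2^{k+1}$ pieces and satisfies $\sup\|h_k\|\le3a_k$.

Fix $n$ non-overlapping intervals. By (3.6) and Cauchy–Schwarz, the norms of the increments of $\mathcal Th_k$ over them add up to at most $Ca_k\min(\sqrt d\,2^k,\sqrt n\,2^{k/2})$. The corresponding sum for $\mathcal Tf$ is thus at most
$$C\sum_{2^k\le n/d}\sqrt d\;2^{k(1/2-\tau)}+C\sum_{2^k>n/d}\sqrt n\;2^{-k\tau}\le\frac C\tau\,d^{\tau}\,n^{1/2-\tau}.$$
Since $d^\tau\le p^\tau=e^{1/4}$, we obtain $[\mathcal Tf]\le C\log p$. ∎

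### 3.4 The accumulated error

From the definition of $\nu$, we have $\|D^j\Gamma(x)\|\le C\nu(x)^{-1-j}$ for $j\le2$. Together with Lemma 3.3 and $\|x\|\le\nu(x)$, this gives
$$\|D_\vartheta^iD_x^jE\|\lesssim R\sqrt\eta\;\nu(x)^{-j}\qquad(i+j\le2,\ \|\vartheta\|\le R).\tag{3.7}$$
The set $\{\nu\ge\nu_k/2\}$ is either $\mathbb C^d$ or the complement of a ball. Any two of its points are joined within it by a curve of length at most $\pi/2$ times their distance. So these derivative bounds give Lipschitz bounds on each epoch.

*Proof of Lemma 3.5.* Suppose first that on $[0,T]$
$$\|\vartheta\|_*\le\eta^{-1/4},\qquad\|E(\vartheta,x)\|_*\le\eta^{1/4}.\tag{3.8}$$
On the $k$-th epoch, Lemmas 3.4 and 2.2(2) give
$$[x]+[y]\lesssim\nu_k+\eta^{1/4}[y].$$
The last term can be absorbed by (2.1), so $[x]+[y]\lesssim\nu_k$. It follows that $\|\Gamma(x)\|_*\lesssim1/\nu_k$ and $\operatorname{var}(J)\lesssim1$ on the epoch. Adding over the epochs gives $\operatorname{var}(J)\lesssim1$ on $[0,T]$.

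By Lemma 3.3, the supremum and Lipschitz constant of $S$ are $\lesssim1$ on the ball of radius $\eta^{-1/4}$. Lemma 2.2(3) then gives $\|\vartheta\|_*\lesssim1$. We may now use (3.7) with $R\lesssim1$. This yields $\|E(\vartheta,x)\|_*\lesssim\sqrt\eta$ on each epoch, and hence on $[0,T]$.

By (2.1), these conclusions imply (3.8) with strict inequalities. Both quantities in (3.8) are continuous in $T$, and the inequalities are strict at $T=0$. So (3.8) holds for every $T$, and so do the conclusions. ∎

*Proof of Lemma 3.6.* If $x_0=0$, the solution is identically zero. Now fix $\|x_0\|\le1$, and let a prime denote the derivative with respect to $x_0$ in a unit direction. Then $\|x'(0)\|=1$, and the other primed variables start at $0$. Put
$$\Xi=1+[x']+[y']\qquad\text{on }[0,T].$$
This is finite, and $\|x'\|_*\lesssim\Xi$.

By Lemmas 3.3 and 3.5, the coefficients along the trajectory satisfy, on $[0,T]$,
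$$\|S\|_*,\ \|\mathcal P\|_*,\ \|(V_b^{\pm1})_b\|_*\lesssim1,\qquad\|(\mathcal E_b)_b\|_*,\ \|(D\mathcal E_b)_b\|_*\lesssim\sqrt\eta,\qquad\|\mathcal Q\|_*\lesssim\eta .$$
On the $k$-th epoch they also satisfy
$$\|\Gamma\|_*\lesssim\nu_k^{-1},\quad\|D\Gamma\|_*\lesssim\nu_k^{-2},\quad\|E\|_*,\ \|D_\vartheta E\|_*\lesssim\sqrt\eta,\quad\|D_xE\|_*\lesssim\sqrt\eta\,\nu_k^{-1}.$$
We apply Lemma 2.2 to each differentiated equation in turn.

*Step 1: $J'$.* We have $J'=\int\Gamma\,dy'+\int D\Gamma[x']\,dy$. So $\operatorname{var}(J')\lesssim\Xi/\nu_k$ on the $k$-th epoch. The $\nu_k$ are nonincreasing, so the same bound holds on $[0,t_{k+1}]$.

*Step 2: $\vartheta'$.* A Gronwall estimate would lose an exponential factor here, because $DS$ is not small. We avoid this by using (3.4). Let $A_b=V_b^{-1}V_b'$ and $A=(A_b)_b$. Differentiating (3.2) and (3.1) gives
$$\dot A_b=iV_b^{-1}\Big(\alpha_b\dot J'+\mathcal E_b(\dot J')+D\mathcal E_b[\vartheta'](\dot J)\Big)V_b,$$
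$$\dot\vartheta'=-S\dot J'-\big(\mathcal P[A]+\mathcal Q[\vartheta']\big)\dot J .$$
Since $\operatorname{var}(J)\lesssim1$, on $[0,t_{k+1}]$ we get
$$\|A\|_*\lesssim\Xi/\nu_k+\sqrt\eta\,\|\vartheta'\|_*,\qquad\|\vartheta'\|_*\lesssim\Xi/\nu_k+\|A\|_*+\eta\|\vartheta'\|_* .$$
Substitute the first bound into the second and absorb the small terms. This gives $\|\vartheta'\|_*\lesssim\Xi/\nu_k$ on $[0,t_{k+1}]$.

*Step 3: $f'$.* We have
$$f'=\int E\,dy'+\int\big(D_\vartheta E[\vartheta']+D_xE[x']\big)\,dy .$$
On the $k$-th epoch, therefore,
$$[f']\lesssim\sqrt\eta\,\Xi+\sqrt\eta\,(\Xi/\nu_k)\,\nu_k .$$
Adding over the epochs gives $[f']\lesssim\sqrt\eta\,\Xi$ on $[0,T]$.

*Step 4: closing the estimate.* Lemma 3.4 applies to $\dot x'=-Mx'+\dot f'$ and $\dot y'=Mx'$. It gives $\Xi\lesssim1+\sqrt\eta\,\Xi$, so $\Xi\lesssim1$. Hence $\|f'(T)\|\le[f']\lesssim\sqrt\eta$, and so $\|f'(T)\|\le\delta$. The unit ball is convex, and the lemma follows. ∎

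### 3.5 Linear convergence to the ground space

*Proof of Theorem 3.7.* Assume $\mathcal G$, and fix any $M$.

*A lower bound on $\|x\|$ is enough.* Suppose that $\|x_0\|\le1$, and that $\|x(t)\|\ge K^{-1/2}$ and $\|x(t)\|>1/p$ for all $t$. Then (3.3) applies, and it gives $\int_0^\infty L\le\frac12\log K$.

Let $h=\langle x,Mx\rangle$ and $\mu=2(1-\delta)\Delta$. By Lemma 3.5, $\|E\|\le\delta$ along the trajectory. So
$$\dot h\le-2(1-\delta)\|Mx\|^2\le-\mu h .$$
Combining this with (3.2),
$$\frac12\ge\int_0^th(s)\,ds\ge h(t)\,\frac{e^{\mu t}-1}{\mu}.$$
Hence $\|(I-\Pi)x(t)\|^2\le h(t)/\Delta\le1/(e^{\mu t}-1)$. Since $K\ge1$,
$$1-\|\Pi\Psi(t)\|^2\le\min\Big(1,\frac K{e^{\mu t}-1}\Big)\le2Ke^{-\mu t}.$$
Thus the flow from $x_0/\|x_0\|$ converges with constant $K$.

Because $\Pi M=0$, we also have
$$\Pi x(t)=\Pi x_0+\Pi f(t).\tag{3.9}$$

*Part (b).* Take $x_0=\Psi_0$. By Lemma 3.6, $\|f(t)\|\le\delta$. Then (3.9) gives
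$$\|x(t)\|\ge\sqrt\gamma-\delta\ge\sqrt\gamma/2\ge\delta>1/p .$$
So we may take $K=4/\gamma$.

*Part (a).* Let $x_0$ be uniform in the unit ball of $\mathbb C^d$, so that $x_0/\|x_0\|$ has the law of $\Psi_0$. Put $r=\sqrt{\beta/(4d)}$, which is at least $1/p$. Fix a unit ground state $g$ and write $x_0=zg+x_\perp$ with $x_\perp\perp g$.

Fix $T$ and $x_\perp$. If $\|x(T)\|\le r$, then $|z+\langle g,f(T)\rangle|\le r$ by (3.9). By Lemma 3.6, any two such values $z,\tilde z$ satisfy $|z-\tilde z|\le2r+\delta|z-\tilde z|$. They therefore form a planar set of diameter at most $4r$, whose area is at most $4\pi r^2$.

The unit ball of $\mathbb C^d$ has volume $\pi^d/d!$. Integrating over $x_\perp$ gives
$$\Pr\big(\|x(T)\|\le r\big)\le4\pi r^2\cdot\frac d\pi=\beta .$$
These events increase with $T$. So with probability at least $1-\beta$ we have $\|x(t)\|>r$ for all $t$, and we may take $K=r^{-2}=4d/\beta$. ∎

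## 4 Tightness of the thresholds

In this section $H^2=I$, so that $\eta=(d^2-1)/(dp)$.

For Theorem 3.7(a), the lower bound is the known dimension count (see [7]). The reachable states are a smooth image of a $p$-dimensional torus. If $p<2d-2$, they form a compact null set in projective space. The law of this set is unitarily invariant, so almost surely it stays at positive distance from a given nondegenerate ground state.

The next result shows that the fidelity condition in Theorem 3.7(b) is sharp up to logarithms.

**Theorem 4.1.** *Assume (2.1) and $H^2=I$. With probability at least $1-C/d$, there is a Hamiltonian with spectrum $(0,1,\dots,1,2)$ such that*
$$\|\Pi\Psi_0\|^2\ge\frac{d}{Cp(\log p)^C}\qquad\text{and}\qquad L(t)\ge1\ \text{ for all }t\ge0 .$$

*Proof.* We may assume that $d$ is large. In this proof, $O(\cdot)$ hides only absolute constants. We use $x=e^{-\int_0^tL}\Psi$ without the cutoff. As shown in the proof of Lemma 3.1, it satisfies
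$$\dot x=-Mx+E_tMx,\qquad E_t=E(\vartheta(t),\Psi(t)).$$
Note that $E_tx(t)=0$, and that $E_0$ does not depend on $M$.

*Step 1: a direction of large error.* Choose a unit vector $v\perp\Psi_0$ depending only on $\Psi_0$, and condition on $\Psi_0$. Let $X=\Gamma(\Psi_0)v$, and let $P$ project onto $\{\Psi_0,v\}^\perp$. Then
$$PE_0v=\sum_{l=1}^pn_l,\qquad n_l=i\eta\operatorname{tr}(H_lX)\,PH_l\Psi_0 .$$
The $n_l$ are independent and identically distributed, and their law is invariant under $U(d-2)$. We have $\mathbb E\operatorname{tr}(H_lX)^2=2Z$ and $\|H_l\Psi_0\|=1$. With the moment bound (A.1), this gives
$$\mathbb E\|n_l\|^2=\eta^2\big(2Z-O(Z^2)\big),\qquad\mathbb E\|n_l\|^4=O(\eta^4Z^2).$$
So $\|PE_0v\|^2$ has mean $(2-O(1/d))\eta$. Its variance is at most
$$p\,\mathbb E\|n_1\|^4+2p^2\,\mathbb E|\langle n_1,n_2\rangle|^2=O(\eta^2/d).$$
By Chebyshev's inequality, $\sigma:=\|PE_0v\|\ge\sqrt\eta$ with probability $1-O(1/d)$. Assume this event and $\mathcal G$, and put $w=PE_0v/\sigma$.

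*Step 2: bounds for every $M$ with the stated spectrum.* Let $u=\|(M-L)\Psi\|$. The matrix $i[M,\Psi\Psi^\dagger]$ has trace norm $2u$ and squared Frobenius norm $2u^2$. While $\|\vartheta\|\le11$, Lemma 3.3 gives $\|\mathcal E_0\|_\otimes\le\frac14$, and hence
$$u^2\le-\dot L=\|\dot\vartheta\|^2\le3u^2,\qquad\|\dot\Psi\|\le2u .$$
For $k=0,1$, the matrix $(M-k)(M-k-1)$ is positive semidefinite. So $u^2\ge(L-k)(k+1-L)$, and
$$\int u\,dt\le2\int_0^1\frac{dr}{\sqrt{r(1-r)}}=2\pi .$$
Thus $\|\vartheta\|\le2\sqrt3\,\pi<11$ for all time. By Lemma 3.3 there is $\omega\lesssim\sqrt\eta$, independent of $M$, such that
$$\|E_t\|\le\omega,\qquad\|E_t-E_0\|\le\omega\int_0^tu .$$
In particular $\sigma\le\omega$.

As in Section 3.5, $h=\langle x,Mx\rangle$ satisfies $\dot h\le-h$. Therefore $x(t)$ converges to some $x(\infty)\in\ker M$, uniformly in $M$. This decay and Duhamel's formula give
$$\int_t^\infty\|Mx\|=O(\|x(t)\|),\qquad x(t)=e^{-tM}\Psi_0+O(\omega).\tag{4.1}$$
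If $L<1$ at some time, then $\dot L\le-L(1-L)$ makes $L$ integrable, and so $x(\infty)\ne0$. It is therefore enough to find $M$ with $\Pi x(\infty)=0$ and with the stated initial fidelity.

*Step 3: a family of Hamiltonians.* Let $s=c\sigma/\omega$, where $c>0$ is a small absolute constant. Then $1/s\lesssim1$, so $\sqrt\omega\le s^2$ by (2.1). For complex $z$ with $|z|\le\omega$, define orthonormal vectors
$$g_2=\sqrt{1-s^2}\,v+s\Psi_0,\qquad g_0=\sqrt{1-|z|^2}\,w+\bar z\big(\sqrt{1-s^2}\,\Psi_0-sv\big).$$
Let $M=I+g_2g_2^\dagger-g_0g_0^\dagger$. Its ground state is $g_0$, and $\langle g_0,\Psi_0\rangle=z\sqrt{1-s^2}$.

Define $T$ by $e^{-T}=\sqrt\omega$. For $t\le T$, (4.1) gives
$$(M-I)x=se^{-2t}g_2+O(\omega),\qquad\tfrac12e^{-t}\le\|x\|\le2e^{-t}.$$
Since $u\le\|(M-I)x\|/\|x\|$, we get $\int_0^Tu=O(s+\sqrt\omega)=O(s)$. Hence $\|E_t-E_0\|=O(\omega s)$ for $t\le T$. Using $E_tx=0$, $g_2=v+O(s)$ and $g_0=w+O(\omega)$, we find
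$$\tfrac d{dt}\langle g_0,x\rangle=\langle g_0,E_t(M-I)x\rangle=se^{-2t}\big(\sigma+O(\omega s)\big)+O(\omega^2).$$
By (4.1), the times after $T$ change $\langle g_0,x\rangle$ by $O(\omega^{3/2})$. Also $\omega^2T=O(\omega^{3/2})$ and $\omega^{3/2}\le\omega s^2$. So
$$\langle g_0,x(\infty)\rangle=z\sqrt{1-s^2}+\tfrac12s\sigma+O(\omega s^2).$$
We have $\omega s^2=cs\sigma$. Choose $c\le\frac12$ so that the error term is at most $s\sigma/4$.

The continuous map $z\mapsto z-\langle g_0,x(\infty)\rangle/\sqrt{1-s^2}$ then sends the disc $|z|\le\omega$ into itself. By Brouwer's theorem it has a fixed point. At that point $\langle g_0,x(\infty)\rangle=0$, and
$$|\langle g_0,\Psi_0\rangle|\ge\frac{s\sigma}4\ge\frac{c\eta}{4\omega}.$$
Since $\omega\lesssim\sqrt\eta$ and $\eta\ge 3d/(4p)$, the fidelity bound follows. ∎

## 5 Ansatz-dependent convergence theorem

Corollary 5.4 of [1] gives a threshold in terms of an effective dimension and an effective spectral ratio. The second quantity is not needed either.

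**Corollary 5.1.** *Let $\mathcal V$ be a subspace of dimension $d_{\rm eff}\ge2$ that contains $\Phi$ and is invariant under $H$ and all the layers. Suppose that the restricted layers are independent and Haar distributed on $SU(\mathcal V)$, and that $H|_{\mathcal V}$ is traceless with norm $1$. Define $Z$ and $\eta$ from $H|_{\mathcal V}$ and $d_{\rm eff}$. Then Theorem 3.7 holds with $d_{\rm eff}$ in place of $d$, and with $M$ replaced by its compression to $\mathcal V$. If $\mathcal V$ contains a ground state of $M$, the ground states of the compression are ground states of $M$.*

*Proof.* The output state always lies in $\mathcal V$, so compressing $M$ changes neither the loss nor the flow. The restricted problem is an instance of Definition 2.1. The last statement is the variational principle. ∎

## References

[1] X. You, S. Chakrabarti, X. Wu. A convergence theory for over-parameterized variational quantum eigensolvers. arXiv:2205.12481, 2022.

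[2] A. Peruzzo et al. A variational eigenvalue solver on a photonic quantum processor. *Nat. Commun.* 5, 2014.

[3] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[4] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[5] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.* 22, 2021.

[6] J. R. McClean et al. Barren plateaus in quantum neural network training landscapes. *Nat. Commun.* 9, 2018.

[7] S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026.

[8] M. Larocca, N. Ju, D. García-Martín, P. J. Coles, M. Cerezo. Theory of overparametrization in quantum neural networks. *Nat. Comput. Sci.* 3, 2023.

[9] E. R. Anschuetz. Critical points in quantum generative models. ICLR, 2022.

[10] M. Wiedmann, D. Burgarth, G. Dirr, T. Schulte-Herbrüggen, E. Malvetti, C. Arenz. On the convergence of the variational quantum eigensolver and quantum optimal control. arXiv:2509.05295.

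[11] Z. Qin. Geometric analysis of variational quantum eigensolver. arXiv:2605.27795, 2026.

[12] U. Helmke, J. B. Moore. *Optimization and Dynamical Systems*. Springer, 1994.

[13] B. Recht, M. Fazel, P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.* 52, 2010.

[14] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.

[15] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 1936.

[16] T. Lyons, M. Caruana, T. Lévy. *Differential Equations Driven by Rough Paths*. Lecture Notes in Math. 1908, Springer, 2007.

[17] Z. A. Chanturiya. The modulus of variation of a function and its application in the theory of Fourier series. *Dokl. Akad. Nauk SSSR* 214, 1974.

[18] E. I. Berezhnoi. Two-sided estimates of the $K$-functional for spaces of functions of generalized bounded variation. *Funct. Anal. Appl.* 56, 2022.

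[19] M. Hadac, S. Herr, H. Koch. Well-posedness and scattering for the KP-II equation in a critical space. *Ann. Inst. H. Poincaré C* 26, 2009.

[20] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proof of Lemma 3.2

We use Bernstein's inequality [20, Theorem 2.10]. Suppose that independent real variables $X_l$ satisfy $\sum_l\mathbb E|X_l|^k\le\frac{k!}2vc^{k-2}$ for all integers $k\ge2$. Then $|\sum_l(X_l-\mathbb EX_l)|\le\sqrt{2vu}+cu$ with probability at least $1-2e^{-u}$.

Let $g$ be a standard complex Gaussian vector, and let $h_j$ be the eigenvalues of $H$. For a unit vector $v_1$, the variable $\langle v_1,H_lv_1\rangle$ has the law of $\sum_jh_j|g_j|^2/\|g\|^2$. The numerator is centered. Integrating Bernstein's tail bound shows that its $L^k$ norm is at most $C(\sqrt{k\operatorname{tr}H^2}+k)$. The ratio is independent of $\|g\|^2$, whose $L^k$ norm is at least $d$. By polarization, all unit vectors $v_1,v_2$ satisfy
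$$\|\langle v_1,H_lv_2\rangle\|_{L^k}\le C\min\big(1,\ \sqrt{kZ}+k/d\big).\tag{A.1}$$
The right side is at most $C\sqrt Z$ for $k\le8$, and at most $C\sqrt{k/d}$ for all $k$.

For four unit vectors, let $w_l=\langle v_1,H_lv_3\rangle\langle v_2,H_lv_4\rangle$. By Cauchy–Schwarz, for $k\ge2$,
$$\mathbb E|w_l|^k\le\big(\mathbb E|w_l|^4\big)^{1/2}\big(\mathbb E|w_l|^{2k-4}\big)^{1/2}\le k!\,CZ^2(C/d)^{k-2}.$$
Apply Bernstein's inequality to the real and imaginary parts. With probability at least $1-4e^{-u}$,
$$\Big|\sum_{l\in\mathcal I}(w_l-\mathbb Ew_l)\Big|\le C\big(Z\sqrt{|\mathcal I|u}+u/d\big).$$

The unit sphere has a $\frac18$-net of size at most $17^{2d}$. The norm $\|\cdot\|_\otimes$ is at most twice the maximum over quadruples from this net. Take $u=Cd\log p$ and a union bound over the quadruples and the at most $p^2$ intervals. Since $Zd\le4/3$, with probability at least $1-p^{-d}$ every interval satisfies
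$$\Big\|\sum_{l\in\mathcal I}G_l^{\otimes2}-\frac{|\mathcal I|}pY^\star\Big\|_\otimes\lesssim\eta\big(\sqrt{|\mathcal I|Z}+1\big).$$
The first claim follows from $|\mathcal I|Z\le1/\eta$.

For a block we have $|I_b|Z\le2$ and $|I_b|/p\le2\eta$. Also $\|Y^\star\|_\otimes\le2$. Hence, for unit vectors $v_1,v_2$,
$$\sum_{l\in I_b}|\langle v_1,G_lv_2\rangle|^2\le\Big\|\sum_{l\in I_b}G_l^{\otimes2}\Big\|_\otimes\lesssim\eta .$$
The second claim follows by Cauchy–Schwarz. ∎

## B Proof of Lemma 2.2

(1) In any family of non-overlapping intervals, the $k$-th largest increment of $f$ has norm at most $[f]\,k^{-1/2-\tau}$. Since $q(\frac12+\tau)=1+\frac\tau{1+\tau}$, summing over $k$ gives $\operatorname{var}(f)^q\le C\tau^{-1}[f]^q$.

(2) The Young–Loève inequality ([15]; see [16, Chapter 1] for paths in Banach spaces) states that
$$\Big\|\int_s^t\big(g-g(s)\big)\,df\Big\|\le C\,\zeta(2/q)\,\operatorname{var}(g;[s,t])\,\operatorname{var}(f;[s,t]),$$
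where $\zeta$ is the Riemann zeta function. Here $\zeta(2/q)=\zeta(1+\tau)\le C/\tau$.

Sum this inequality over non-overlapping intervals. By Cauchy–Schwarz, the superadditivity of $\operatorname{var}^q$ and the fact that $q<2$, the total is at most $C\tau^{-1}\operatorname{var}(g)\operatorname{var}(f)$. So if $\mathsf N$ is either $\operatorname{var}$ or $[\,\cdot\,]$, then
$$\mathsf N\Big(\int g\,df\Big)\le\sup\|g\|\;\mathsf N(f)+C\tau^{-1}\operatorname{var}(g)\operatorname{var}(f).\tag{B.1}$$
Together with (1), this proves both claims.

(3) Let $\Lambda\ge1$ bound the supremum and the Lipschitz constant of $F$, and let $C\ge1$ be the constant in (B.1). On a subinterval where $\operatorname{var}(f)\le\tau/(2C\Lambda)$, (B.1) gives
$$\operatorname{var}(z)\le\Lambda\operatorname{var}(f)+\tfrac12\operatorname{var}(z).$$
So $\operatorname{var}(z)\le1$ there. By continuity and the superadditivity of $\operatorname{var}^q$, the whole interval splits into at most $1+(2C\Lambda\operatorname{var}(f)/\tau)^q\lesssim1$ such subintervals. Subadditivity completes the proof. ∎
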